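# One Extra Factor Costs Half a Derivative in Factor-augmented Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The factor-augmented smoothing model separates raw functional data into smooth curves and a low-rank error by penalized least squares. We ask what happens to the curves when more factors are fitted than are present. In ordinary factor models this is known to be largely harmless. For $n$ Gaussian curves observed at $p$ points, with $p/n\to\rho$, we find a critical tuning parameter above which the spare factors remove components of the curves, and we give the limiting error in closed form. We then optimize over all quadratic penalties. For curves with $m$ square integrable derivatives, the best worst-case mean squared error is $O(p^{-2m/(2m+1)})$ with the correct number of factors. With one more factor it is exactly of order $p^{-(2m-1)/(2m)}$, the usual rate for $m-1/2$ derivatives. We determine the sharp constant and show that truncated splines approach it. Extracting the factors with a separate, undersmoothed spline removes the loss.

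**Keywords:** Functional data smoothing; Minimax risk; Overestimated number of factors; Phase transition

## 1 Introduction

Functional data are recorded at discrete points and with error, so most analyses begin by smoothing (Ramsay & Silverman 2005). Several recent methods separate the curves from the error by pooling the whole sample (Descary & Panaretos 2019; Hörmann & Jammoul 2022). Gao, Shang & Yang (2021) proposed the factor-augmented smoothing model (FASM)
$$Y_{ij}=\mathcal X_i(u_j)+a_j^\top f_i+\epsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,p,$$
where the curves $\mathcal X_i$ are smooth and $r_0$ latent factors $f_i$ drive the measurement error. They estimate both parts by one penalized least squares criterion. Their theory takes $r_0$ as known, and their examples use scree plots to choose the number $r$ of fitted factors.

It is natural to ask whether a generous choice of $r$ is safe. Existing results on factor models suggest that it is. Spare factors have a negligible effect on the average error of the common component (Onatski 2015). Under suitable conditions they do not change the limit law of panel regression coefficients (Moon & Weidner 2015), and they preserve asymptotic normality in factor-augmented regression (Liao et al. 2026). Barigozzi & Cho (2020) and Fan & Liao (2022) give modified estimators that tolerate them. None of these results covers a factor component that competes with a roughness penalty.

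We show that this competition changes the answer, in three steps.

1. With $r>r_0$, the estimated curves are consistent up to an explicit, bounded value of the tuning parameter and inconsistent beyond it. We find the exact limit of the error (Theorem 1).
2. No choice of quadratic penalty avoids a loss. For twice differentiable curves, one extra factor changes the attainable rate from $p^{-4/5}$ to $p^{-3/4}$. We find the sharp minimax constant over all such penalties (Theorem 2).
3. The loss comes from using one smoother both to find the factors and to estimate the curves. With two smoothers, any fixed number of spare factors is harmless to first order (Theorem 3).

The mechanism is the phase transition of spiked random matrices (Baik, Ben Arous & Péché 2005; Baik & Silverstein 2006; Paul 2007; Benaych-Georges & Nadakuditi 2011). Theorem 2 is a counterpart of the sharp minimax results of Pinsker (1980), Speckman (1985) and Nussbaum (1985). In those results, bias limits the amount of smoothing. Here the phase transition limits it first.

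Section 2 gives two motivating examples. Section 3 states the model and solves the least squares problem. Section 4 presents the asymptotic theory, Section 5 treats the estimator with two smoothers, and Section 6 concludes. The proofs are in the appendices.

## 2 Motivation

### 2.1 Functional data without factors

Suppose that $Y_{ij}=\xi_i\psi(u_j)$ with $\psi''\ne0$, and that one factor is fitted. Assigning the data to the curves incurs a roughness penalty, while assigning them to the factor costs nothing. The criterion is therefore minimized by estimating every curve as zero.

Once noise is added, the factor could instead absorb the leading principal component of the noise. Which use lowers the criterion more depends on the tuning parameter.

### 2.2 Spikes in the smoothing residuals

One might hope that a scree plot of the smoothing residuals would not suggest a spare factor. However, a well-tuned smoother balances variance against squared bias, and the bias remains in the residuals. If the curves vary in finitely many directions, the bias has low rank and looks like a factor. Corollary 1 shows that it produces a diverging eigenvalue.

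## 3 Model specification and estimation

### 3.1 Model statement

Let $u_j=(j-1/2)/p$, and write $[h]=(h(u_1),\dots,h(u_p))^\top$ for a function $h$ on $[0,1]$. In matrix form, the model is
$$Y=X+AF^\top+E,\qquad X=([\mathcal X_1],\dots,[\mathcal X_n]),$$
where $A$ is $p\times r_0$ and $F$ is $n\times r_0$. The curves are centered and lie in the Sobolev space $\mathcal H^m$ of functions with $m\ge1$ square integrable derivatives. Let $\Gamma$ be the covariance matrix of $[\mathcal X_1]$.

We use $\|\cdot\|$ for the Euclidean, Frobenius and $L^2$ norms, $\|\cdot\|_{\rm op}$ for the operator norm, and $\lambda_j$ for the $j$th largest eigenvalue. The positive constants $c$ and $C$ may change between lines.

Define the roughness matrix $\Omega$ by
$$y^\top\Omega y=\min\{\|h^{(m)}\|^2:h\in\mathcal H^m,\ [h]=y\}.$$
Let $\omega_1\le\dots\le\omega_p$ be its eigenvalues, of which the first $m$ vanish, and let $e_1,\dots,e_p$ be orthonormal eigenvectors. By Utreras (1983) and Speckman (1985), for every fixed $M$,
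$$ck^{2m}\le p\omega_k\le Ck^{2m}\quad(m<k\le p),\qquad \max_{\log p\le k\le Mp^{1/(2m)}}\left|\frac{p\omega_k}{(\pi k)^{2m}}-1\right|\to0.\tag{1}$$

### 3.2 Estimation

A *smoother* is a nonrandom symmetric matrix $S$ with $0\preceq S\preceq I$. We always write $W=I-S$. Smoothers correspond to nonnegative quadratic penalties: take $\mathrm{PEN}(x)=x^\top(S^+-I)x$ on the range of $S$ and $+\infty$ elsewhere, where $S^+$ is the pseudoinverse. Then $\|y-x\|^2+\mathrm{PEN}(x)$ has minimum $y^\top Wy$, attained only at $x=Sy$. The FASM criterion is
$$\|Y-\check X-Z\|^2+\sum_{i=1}^n\mathrm{PEN}(\check x_i),\qquad \check X=(\check x_1,\dots,\check x_n),\quad\operatorname{rank}Z\le r.\tag{2}$$

The *roughness smoother* on a space $\mathcal V\subset\mathcal H^m$, with tuning parameter $\alpha$, is defined by
$$y^\top Wy=\min_{h\in\mathcal V}\left\{\|y-[h]\|^2+\alpha\|h^{(m)}\|^2\right\}.\tag{3}$$
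We take $\mathcal V$ to be either the span of a fixed finite basis or all of $\mathcal H^m$. With $m=2$, these are the two versions in Gao, Shang & Yang (2021). The second gives the smoothing spline $S_\alpha=(I+\alpha\Omega)^{-1}$. By (1), if $1/\log p\le\alpha=o(p)$, then
$$\operatorname{tr}S_\alpha\asymp\operatorname{tr}S_\alpha^2\asymp\operatorname{tr}\{S_\alpha^2(I-S_\alpha)\}\asymp(p/\alpha)^{1/(2m)}.\tag{4}$$

Gao, Shang & Yang minimize (2) by iteration, but there is a closed form.

**Proposition 1.** *Let $H=Y^\top WY$, and let $P$ project onto its $r$ leading eigenvectors. If $\lambda_r(H)>\lambda_{r+1}(H)$, the minimizers of (2) have $\check X=\widehat X-N$, where*
$$\widehat X=SY(I-P)\tag{5}$$
*and $N$ is any matrix with $WN=0$ and $N=NP$. The minimizer of smallest norm is $\widehat X$.*

We call (5) the FASM estimator, breaking ties in $P$ arbitrarily. Its risk is
$$\mathcal R(\widehat X)=\frac1{np}\mathbb E\|\widehat X-X\|^2.$$
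Our benchmark is the risk of ordinary smoothing on data that contain no factors,
$$\mathcal R_0(S)=\{\operatorname{tr}(W^2\Gamma)+\sigma^2\operatorname{tr}S^2\}/p,$$
where $\sigma^2=\operatorname{Var}(\epsilon_{ij})$.

**Remark 1.** Proposition 1 combines two familiar steps: profiling out a ridge penalty, as in Chernozhukov, Hansen & Liao (2017), and a weighted singular value decomposition, as in Allen, Grosenick & Taylor (2014). Its important consequence is that $\widehat XP=0$. Any part of the curves that is correlated in the sample with the fitted factors is lost.

## 4 Asymptotic theory

### 4.1 Assumptions

**Assumption 1.** *The $\mathcal X_i$ are copies of a centered Gaussian element $\mathcal X$ of $\mathcal H^m$, $f_i\sim\mathcal N(0,I_{r_0})$, and $\epsilon_{ij}\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$. All these variables are independent.*

The curves may be infinite-dimensional.

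**Assumption 2.** *Let $\Pi$ project onto the span of $\{e_k:k>p^{2/3}\}$. For constants $0<c_A<C_A$, the loading matrix belongs to*
$$\mathcal A=\{A:A^\top A\preceq C_ApI,\ A^\top\Pi A\succeq c_ApI\}.$$

The true factors are thus strong and have rough loadings, so they are easy to find. The loadings may also have a large smooth part.

**Assumption 3.** *The integers $r\ge r_0\ge0$ are fixed, and $n,p\to\infty$ with $p/n\to\rho\in(0,\infty)$.*

This is the growth regime of Gao, Shang & Yang (2021). Put
$$d=r-r_0,\qquad\tau=1+\sqrt\rho,\qquad\zeta(t)=\begin{cases}0,&t\le\tau,\\1-\rho/(t-1)^2,&\tau<t\le\infty.\end{cases}$$

### 4.2 Asymptotic properties

The components at risk are determined by the derivative of the curves. Write its Karhunen–Loève expansion as
$$\mathcal X^{(m)}=\sum_j\sqrt{\mu_j}\,\xi_j\varphi_j,\qquad\mu_1\ge\mu_2\ge\dots\ge0,$$
with orthonormal $\varphi_j$ and independent standard normal $\xi_j$. Let $\psi_j=\mathbb E(\xi_j\mathcal X)$, with $\psi_j=0$ if $\mu_j=0$. Then $\psi_j^{(m)}=\sqrt{\mu_j}\varphi_j$, and $\|\psi_j\|^2$ is the variance of $\mathcal X$ explained by $\xi_j$.

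**Theorem 1.** *Let Assumptions 1–3 hold. Suppose that $\mathcal X$ has a fixed law on $\mathcal V$ with $\mu_1>\dots>\mu_{d+1}$. Use the smoother (3), with $\alpha=o(p)$ and $\alpha\to a\in(0,\infty]$. Then*
$$\mathcal R(\widehat X)\longrightarrow\sum_{j=1}^d\zeta\!\left(\frac{a\mu_j}{\sigma^2}\right)\|\psi_j\|^2.$$

The condition $\alpha=o(p)$ is the tuning assumption of Gao, Shang & Yang. When $r=r_0$, the sum is empty and the estimator is consistent. When $r>r_0$, it is consistent if and only if
$$a\le\sigma^2(1+\sqrt\rho)/\mu_1.$$
The usual choice $\alpha\asymp p^{1/(2m+1)}$ has $a=\infty$. Each spare factor then removes one whole component $\xi_j\psi_j$.

**Remark 2.** Above the threshold, every other minimizer of (2) is inconsistent too. This is shown at the end of the proof.

The next result shows that a scree plot leads into this situation.

**Corollary 1.** *Let Assumptions 1 and 3 hold with $r_0=0$. Suppose that $\mathcal X$ has a fixed law on a $K$-dimensional space, with $\mu_1>\mu_2$. Let $S=S_\alpha$, where $\alpha$ minimizes $\mathcal R_0(S_\alpha)$ over $[0,\infty]$.*

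*(i) With probability tending to one, the residual covariance matrix $WYY^\top W/n$ has an eigenvalue of at least $cp^{1/(6m)}$. Its $(K+1)$th eigenvalue is $O_p(1)$.*

*(ii) With $r=1$, we have $\mathcal R(\widehat X)\to\|\psi_1\|^2>0$, although $\mathcal R_0(S_\alpha)\to0$.*

We now ask how well the best penalty can do. Fix $L,L_0>0$, and let $\mathcal C$ be the class of centered Gaussian laws on $\mathcal H^m$ with $\mathbb E\|\mathcal X^{(m)}\|^2\le L$ and $\operatorname{tr}\Gamma\le L_0p$. Define
$$\mathcal R^*(r)=\inf_S\ \sup_{\mathcal C,\,\mathcal A}\ \mathcal R(\widehat X).$$
The infimum is over all smoothers, which may depend on $n$, $p$, $\sigma$ and the constants of the classes. Put
$$\eta=\frac{\sigma^2}L,\qquad\kappa_m(t)=\frac1\pi\int_0^\infty\left(1-\frac{tx^{2m}}{1+x^{2m}}\right)_+^2dx.$$

**Theorem 2.** *Let Assumptions 1–3 hold.*

*(i) If $r=r_0$, then $\mathcal R^*(r)=O(p^{-2m/(2m+1)})$.*

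*(ii) If $r>r_0$, then*
$$\mathcal R^*(r)=\{\kappa_m(1+\sqrt\rho)+o(1)\}\,\sigma^{2-1/m}L^{1/(2m)}\,p^{-(2m-1)/(2m)}.$$
*The constant is approached, as $t\uparrow\tau$, by the truncated splines*
$$S^{(t)}=\{I-t(I-S_\eta)\}_+,$$
*where the subscript $+$ replaces negative eigenvalues by zero.*

For example, $m=2$ and $p=n$ give $\mathcal R^*(r)\approx0.20\,\sigma^{3/2}L^{1/4}p^{-3/4}$. Neither the rate nor the constant depends on the number of spare factors.

**Remark 3.** Leaving the low frequencies unpenalized does not avoid the loss. One score can multiply both a large low-frequency function and a small high-frequency one. A spare factor can detect the score through the small part, and (5) then removes the large part too. To prevent this, the smoother must pass of the order of $p^{1/(2m)}$ frequencies, whereas control of the bias needs only $p^{1/(2m+1)}$.

## 5 Extending the estimator to two smoothers

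Formula (5) uses the smoother twice, and the two uses can be separated. Compute $P$ from the spline with $\alpha=1/\log p$. Then choose any smoother $\widetilde S$ and set
$$\widetilde X=\widetilde SY(I-P).$$
Undersmoothing to protect a second model component is a classical idea in partial spline models (Rice 1986). The first step here requires no knowledge of $\sigma$ or $L$, and only an upper bound on $r_0$.

**Theorem 3.** *Under Assumptions 1–3, uniformly over $\mathcal C$, $\mathcal A$ and all smoothers $\widetilde S$,*
$$\mathcal R(\widetilde X)^{1/2}\le\mathcal R_0(\widetilde S)^{1/2}+O(p^{-1/2}).$$

Whenever $p\mathcal R_0(\widetilde S)\to\infty$, the estimator is therefore as accurate to first order as smoothing data without factors. In particular, the rate $p^{-2m/(2m+1)}$ is restored for every fixed $r\ge r_0$.

## 6 Conclusion and future work

A spare factor in the FASM can lower the roughness penalty by absorbing part of the curves. Preventing this within a single penalized criterion costs half a derivative, and using two smoothers removes the cost.

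Our results concern the exact minimizer, nonrandom tuning and Gaussian data. They do not cover an iteration that is stopped early or that reselects $\alpha$ at each step. Those procedures, and non-Gaussian errors, are left for future work.

## Appendix A

This appendix proves the theorems and the corollary. Appendix B contains the propositions, and Appendix C the lemmas on which they rest.

### Outline and notation

The columns of $G=W^{1/2}Y$ are independent and Gaussian, with covariance matrix
$$T=T_0+B,\qquad T_0=W^{1/2}(\sigma^2I+\Gamma)W^{1/2},\qquad B=W^{1/2}AA^\top W^{1/2}.$$
Let $t_1\ge\dots\ge t_p$ be the eigenvalues of $T$, with orthonormal eigenvectors $v_l$. Put $g_l=G^\top v_l/\sqrt{t_l}$. If $t_l=0$, let $g_l$ instead be a standard normal vector independent of everything else. The $g_l$ are then independent $\mathcal N(0,I_n)$ vectors, and
$$H=\sum_lt_lg_lg_l^\top.$$
Define
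$$q_l=\mathbb E(g_l^\top Pg_l),\qquad b_l=\mathbb E([\mathcal X_1]g_{l1}),\qquad\beta=\operatorname{tr}(W\Gamma).$$
For $t_l>0$ we have $b_l=\Gamma W^{1/2}v_l/\sqrt{t_l}$. Bessel's and Weyl's inequalities give
$$\sum_l\|b_l\|^2\le\operatorname{tr}\Gamma,\qquad t_l\ge\sigma^2\lambda_l(W),\qquad t_{r_0+j}\le\lambda_j(T_0),\qquad\sum_{l>r_0}(t_l-\sigma^2)_+\le\beta.\tag{6}$$

Call $S$ *regular* if $S\preceq S_{1/\log p}$. For large $p$, (1) and (4) show that a regular smoother has $W\succeq\Pi/2$ and $\operatorname{tr}S=o(p)$. Hence $A^\top WA\succeq cpI$, and $t_l\ge cp$ for $l\le r_0$.

Proposition 2 reduces the risk to $\sum_{l>r_0}\|b_l\|^2q_l$. Lemmas 3 and 4 show that, with a spare factor, the largest of these $q_l$ changes from order one to order $n$ as $t_{r_0+1}$ crosses $\sigma^2\tau$. Theorem 1 follows by computing the spectrum of $T$. Theorem 2 follows by minimizing the variance of the smoother while keeping $t_{r_0+1}$ below this threshold.

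### Proof of Theorem 1

By (3), $W\succeq I-S_\alpha$, so $S$ is eventually regular. Lemma 1 gives $\beta\le\alpha\sum_j\mu_j=o(p)$. Hence $\mathcal R_0(S)\le(\beta+\sigma^2\operatorname{tr}S)/p\to0$. Since $\operatorname{tr}\Gamma=O(p)$, Proposition 2 gives
$$\mathcal R(\widehat X)=\frac1{np}\sum_{l>r_0}\|b_l\|^2q_l+o(1).\tag{7}$$
If $d=0$, Lemma 2(ii) with $D=cp/(\sigma^2+\beta)$ gives $q_l\le C(1+\beta)=o(n)$ for $l>r_0$, and the result follows from (6). Suppose now that $d\ge1$, and put $s=\sigma^2/a$.

*Step 1: removing the true factors.* Let $Q$ project onto the null space of $B$, and let $Q'$ project onto the span of $\{v_l:l>r_0\}$. For a unit vector $v$ in the latter space, (6) gives
$$\|Bv\|\le\|Tv\|+\|T_0v\|\le2\|T_0\|_{\rm op}=O(\alpha).$$
The nonzero eigenvalues of $B$ are at least $cp$. Thus $\|(I-Q)v\|=O(\alpha/p)$ and $v^\top Bv=O(\alpha^2/p)$. The two projections have equal rank, so $\|Q-Q'\|_{\rm op}=O(\alpha/p)$. Therefore
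$$\|Q'TQ'-QT_0Q\|_{\rm op}=o(\alpha).$$

*Step 2: the remaining spectrum.* Put $y_j=\alpha^{-1/2}W^{1/2}[\psi_j]$. By Lemma 1,
$$y_i^\top y_j\to\mu_j1\{i=j\},\qquad\|W^{1/2}y_j\|\to0.$$
Consequently $\|(I-Q)y_j\|\le(cp)^{-1/2}\|A^\top W^{1/2}y_j\|\to0$.

Fix $M>d$. Write $\Gamma=\sum_{j\le M}[\psi_j][\psi_j]^\top+\Gamma_M$, where $\Gamma_M$ is the covariance matrix of $[\mathcal X-\sum_{j\le M}\xi_j\psi_j]$. Lemma 1 gives $\operatorname{tr}(W\Gamma_M)\le\alpha\sum_{j>M}\mu_j$. Let $U$ project onto the orthogonal complement of $y_1,\dots,y_M$. The preceding bounds yield
$$\alpha^{-1}Q'TQ'=\sum_{j\le M}y_jy_j^\top+s\,UQWQU+\Delta,\qquad\|\Delta\|_{\rm op}\le\sum_{j>M}\mu_j+o(1).$$
The first two terms act on orthogonal spaces. The second has eigenvalues in $[0,s]$ and trace $s\{p-o(p)\}$.

Let $p\to\infty$ and then $M\to\infty$. Weyl's inequality shows that, for each fixed $j$,
$$t_{r_0+j}/\alpha\to\theta_j:=\max(\mu_j,s),$$
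and that the empirical distribution of the $t_l/\alpha$ tends to the point mass at $s$.

If $j\le d$ and $\mu_j>s$, then $\theta_j$ is simple and isolated. The Davis–Kahan theorem gives $(v_{r_0+j}^\top y_j)^2\to\mu_j$. The correlation of $g_{r_0+j,1}$ with the $j$th score of $\mathcal X_1$ is $v_{r_0+j}^\top y_j(\alpha/t_{r_0+j})^{1/2}$, which tends to one after a choice of sign. By the Cauchy–Schwarz inequality,
$$\|b_{r_0+j}-[\psi_j]\|^2=o(p),\qquad\text{so}\qquad\|b_{r_0+j}\|^2/p\to\|\psi_j\|^2.\tag{8}$$

*Step 3: the overlaps.* Apply Lemma 3(ii) to $H/\alpha$, treating its $l$th term as the added one.

If $l=r_0+j$ with $j\le d$, the limit function in that lemma is $\{z(u)-z(\theta_{d+1})\}_+$. Its derivative at $\theta_j$ is $1-\rho s^2/(\mu_j-s)^2$ if $\mu_j>s\tau$, and zero otherwise. Thus
$$q_{r_0+j}/n\to\zeta(a\mu_j/\sigma^2).$$

For $l>r$, fix $u$ with $\theta_{d+1}<u<\max(\theta_d,s\tau)$. By Lemma 2(i), raising $t_l/\alpha$ to $u$ can only increase $q_l$. The limit function is now $\{z(\cdot)-z(\theta_d)\}_+$, which vanishes near $u$. Hence $q_l=o(n)$ along any subsequence on which $l$ is constant or diverges. It follows that $\max_{l>r}q_l=o(n)$. Substituting these limits, (6) and (8) into (7) proves the theorem.

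To verify Remark 2, let $Q_W$ project onto the range of $W$. Every minimizer has $Q_W\check XP=0$, so $\|\check X-X\|\ge\|Q_WXP\|$. The computation of (11), applied to $Q_WX$, bounds its risk below by $\|Q_Wb_{r_0+1}\|^2q_{r_0+1}/(np)$. By (3), the null space of $W$ contains only values of polynomials of degree less than $m$. Since $\psi_1$ is not such a polynomial, (8) shows that the bound stays away from zero above the threshold. ∎

### Proof of Corollary 1

Comparison with the tuning parameter $p^{1/(2m+1)}$, using Lemma 1 and (4), gives
$$\operatorname{tr}(W^2\Gamma)+\sigma^2\operatorname{tr}S^2\le Cp^{1/(2m+1)}.$$
The second term decreases in $\alpha$, so (4) forces $\alpha\to\infty$.

The first term increases in $\alpha$. At $\alpha'=\min(\alpha,p^{3/4})$, Lemma 1 bounds it below by
$$\|W[\psi_1]\|^2\ge\frac{([\psi_1]^\top W[\psi_1])^2}{\|[\psi_1]\|^2}\ge\frac{c\alpha'^2}p.$$
Hence $\alpha\le Cp^{2/3}$, and (ii) follows from Theorem 1.

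Since $\alpha\,dW/d\alpha=WS$, the first-order condition for $\alpha$ is $\operatorname{tr}(W^2S\Gamma)=\sigma^2\operatorname{tr}(S^2W)$. By (4), $\operatorname{tr}(W\Gamma W)\ge cp^{1/(6m)}$. As $\Gamma$ has rank at most $K$, the same lower bound holds for $\lambda_1(W\Gamma W)$, with a smaller $c$. The mean square of the residuals along the corresponding eigenvector is at least $\lambda_1(W\Gamma W)$ times a $\chi_n^2/n$ variable.

Finally, the $(K+1)$th singular value of $WY$ is at most $\|E\|_{\rm op}=O_p(\sqrt n)$. This proves (i). ∎

### Proof of Theorem 2

For (i), take $S_\alpha$ with $\alpha=p^{1/(2m+1)}$. Then $\beta\le\alpha L$, and $\mathcal R_0(S_\alpha)\le C\alpha/p$ by (4). Lemma 2(ii) gives $q_l\le C(1+\beta)$ for $l>r_0$. Proposition 2 now gives $\mathcal R(\widehat X)\le C\alpha/p$.

For (ii), divide the data by $\sigma$. This replaces $L$ by $L/\sigma^2$ and divides the risk by $\sigma^2$, so we may assume that $\sigma=1$. For fixed $t>1$ and $L'>0$, (1) gives the Riemann sum approximation
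$$\sum_k\left(1-\frac{t\omega_k}{L'+\omega_k}\right)_+^2=\{\kappa_m(t)+o(1)\}(pL')^{1/(2m)}.\tag{9}$$
Indeed, the summands vanish for $k>Mp^{1/(2m)}$ when $M$ is large, and any $O(\log p)$ of them are negligible.

*Upper bound.* Fix $1<t<\tau$. For large $p$, the smoother $S^{(t)}$ satisfies the conditions of Proposition 3. It also has $\operatorname{tr}(W^2\Gamma)\le\beta\le t$. By that proposition and (9), its risk is uniformly at most
$$\{\kappa_m(t)+o(1)\}(pL)^{1/(2m)}/p.$$
Let $t\uparrow\tau$.

*Lower bound.* It suffices to consider a sequence of smoothers whose worst-case risk is $O(p^{-1+1/(2m)})$, possibly along a subsequence.

*Step 1: the variance.* If $\mathcal X=0$, then $\widehat X$ differs from $SE$ by a matrix of rank at most $r+r_0$. By the Eckart–Young theorem,
$$\|\widehat X\|^2\ge\|SE\|^2-(r+r_0)\|E\|_{\rm op}^2.$$
Taking expectations gives
$$p\sup_{\mathcal C,\mathcal A}\mathcal R(\widehat X)\ge\operatorname{tr}S^2-C.\tag{10}$$
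In particular, $\operatorname{tr}S^2=o(p)$.

*Step 2: a choice of loadings.* In an orthonormal eigenbasis of $W$, at least $p/2$ vectors have eigenvalue at least $1/2$. The sum of $\|(I-\Pi)v\|^2$ over the basis is at most $p^{2/3}$. We can therefore choose $r_0$ of these vectors with $\|(I-\Pi)v\|\to0$. Multiply them by $\sqrt{C_Ap}$ and take them as the columns of $A$. Then $A\in\mathcal A$ for large $p$.

*Step 3: a constraint on the smoother.* Fix $t>\tau$ and $0<L'<L$. Put
$$V=W(tI-W)^{-1},\qquad J=\lceil\log p\rceil.$$
We claim that $V-\Omega/L'$ eventually has at most $J+r_0$ positive eigenvalues.

Suppose this fails along a subsequence. There is then a vector $x_1$, orthogonal to $e_1,\dots,e_J$ and to the columns of $A$, with
$$x_1^\top Vx_1=1,\qquad x_1^\top\Omega x_1<L'.$$
By (1), $\|x_1\|^2\le L'/\omega_{J+1}=o(p)$. Choose $x_0$ in the span of $e_1,\dots,e_{r_0+1}$ with
$$A^\top x_0=0,\qquad\|x_0\|^2=p/\log p,\qquad x_0^\top Vx_1\ge0.$$
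By (1), $x_0^\top\Omega x_0\to0$. The vectors $x_0$ and $x_1$ involve disjoint sets of eigenvectors of $\Omega$. Their sum $x$ therefore satisfies
$$p/\log p\le\|x\|^2=o(p),\qquad x^\top\Omega x\le L,\qquad x^\top Vx\ge1,\qquad A^\top x=0.$$
Let $h$ be the interpolant of $x$ with least roughness. The law of $\mathcal X=\xi h$, with $\xi$ standard normal, belongs to $\mathcal C$ for large $p$.

Put $y=W^{1/2}x$. The column space of $A$ is invariant under $T$, and the eigenvalues there are at least $C_Ap/2$. On its orthogonal complement, $T=W+yy^\top$. Since
$$y^\top(tI-W)^{-1}y=x^\top Vx\ge1,$$
the largest eigenvalue on the complement is at least $t$. It is at most $1+\|x\|^2=o(p)$, so it equals $t_{r_0+1}$. All later eigenvalues are at most one. By (6) and Step 1, their empirical distribution tends to the point mass at one. Lemmas 2(i) and 3(ii) give
$$q_{r_0+1}\ge n\{\zeta(t)+o(1)\}.$$

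Writing $v=v_{r_0+1}$, we have $(v^\top y)^2=t_{r_0+1}-v^\top Wv\ge t_{r_0+1}-1$. Hence
$$\|b_{r_0+1}\|^2=\|x\|^2\frac{(v^\top y)^2}{t_{r_0+1}}\ge\left(1-\frac1t\right)\frac p{\log p}.$$
Proposition 2(i) gives a risk of at least $c/\log p$. This contradicts the assumed rate and proves the claim.

*Step 4: conclusion.* By the claim and Weyl's inequality, the $k$th smallest eigenvalue of $V$ is at most $\omega_{k+J+r_0}/L'$, for $k\le p-J-r_0$. The $k$th smallest eigenvalue of $W$ is therefore at most
$$\frac{t\omega_{k+J+r_0}}{L'+\omega_{k+J+r_0}}.$$
By (9), $\operatorname{tr}S^2\ge\{\kappa_m(t)+o(1)\}(pL')^{1/(2m)}$. Insert this in (10), and let $t\downarrow\tau$ and $L'\uparrow L$. ∎

### Proof of Theorem 3

The smoother $S_{1/\log p}$ is regular and is a function of $\Omega$. Once $1/\log p\le\eta$, it satisfies $W\preceq I-S_\eta$. Proposition 3 applies with any $t\in(1,\tau)$. ∎

## Appendix B

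**Proof of Proposition 1.** Given $Z$, the minimum of (2) is $\|W^{1/2}(Y-Z)\|^2$, attained at $\check X=S(Y-Z)$. By the Eckart–Young theorem, a matrix $Z$ of rank at most $r$ is optimal exactly when $W^{1/2}Z=W^{1/2}YP$.

The right-hand side has rank $r$, which forces $Z=ZP$. Thus $Z=YP+N$ with $WN=0$ and $N=NP$, and every such $Z$ is optimal. Since $SN=N$, we obtain $\check X=\widehat X-N$. Finally, $\widehat XP=0$ gives $\|\check X\|^2=\|\widehat X\|^2+\|N\|^2$. ∎

In the next two propositions, Assumptions 1–3 hold, $P$ is computed from $S$, and $\widetilde X=\widetilde SY(I-P)$ for an arbitrary smoother $\widetilde S$. The FASM estimator is the case $\widetilde S=S$.

**Proposition 2.** *(i) If $\operatorname{rank}W>r$, then $\mathcal R(\widetilde X)\ge(np)^{-1}\sum_l\|b_l\|^2q_l$.*

*(ii) If $S$ is regular and $\operatorname{tr}\Gamma\le Cp$, then for large $p$,*
$$\mathcal R(\widetilde X)\le\frac1{np}\sum_{l>r_0}\|b_l\|^2q_l+\left\{\mathcal R_0(\widetilde S)^{1/2}+C\sqrt{\frac{1+\beta}p}\right\}^2.$$

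*Proof.* By orthogonality,
$$\|\widetilde X-X\|^2=\|XP\|^2+\|(\widetilde SY-X)(I-P)\|^2.$$
Gaussian regression gives $X=\sum_lb_lg_l^\top+X'$, where $X'$ has independent, identically distributed centered columns and is independent of all the $g_l$. Changing the sign of one $g_l$ leaves $H$ unchanged, so $\mathbb E(g_l^\top Pg_i)=0$ for $l\ne i$. Therefore
$$\mathbb E\|XP\|^2=\sum_l\|b_l\|^2q_l+r\Big(\operatorname{tr}\Gamma-\sum_l\|b_l\|^2\Big).\tag{11}$$
This proves (i).

Under the conditions of (ii), the last term of (11) is $O(p)$. For $l\le r_0$, we have $q_l\le n$ and $\|b_l\|^2\le\beta\operatorname{tr}\Gamma/t_l\le C\beta$. Together these terms contribute $O\{(1+\beta)/p\}$ to the risk.

Next,
$$\|(\widetilde SY-X)(I-P)\|\le\|\widetilde S(X+E)-X\|+\|AF^\top(I-P)\|.$$
The first term has second moment $np\mathcal R_0(\widetilde S)$. For the second, put $G'=W^{1/2}(X+E)$. Since $G-G'=W^{1/2}AF^\top$ has rank at most $r_0\le r$, we have $\|G(I-P)\|_{\rm op}\le\|G'\|_{\rm op}$. Using $A^\top A\preceq CA^\top WA$, we get
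$$\|AF^\top(I-P)\|^2\le Cr_0\|(G-G')(I-P)\|_{\rm op}^2\le C\|G'\|_{\rm op}^2.$$
Moreover, $\mathbb E\|G'\|_{\rm op}^2\le2n\beta+2\mathbb E\|E\|_{\rm op}^2\le Cn(1+\beta)$. Minkowski's inequality completes the proof. ∎

**Proposition 3.** *Fix $1<t<\tau$. Suppose that $S$ is regular, is a function of $\Omega$, and satisfies $W\preceq t(I-S_\eta)$. Then, uniformly over $\mathcal C$, $\mathcal A$ and $\widetilde S$,*
$$\beta\le t\sigma^2,\qquad\mathcal R(\widetilde X)^{1/2}\le\mathcal R_0(\widetilde S)^{1/2}+O(p^{-1/2}).$$

*Proof.* On $\mathcal C$ we have $\operatorname{tr}(\Omega\Gamma)\le L$. Since $W\preceq t\eta\Omega$, it follows that $\beta\le t\sigma^2$.

For $w$ in the range of $\Omega$, the Cauchy–Schwarz inequality gives $w^\top\Gamma w\le Lw^\top\Omega^+w$. The range of $W$ lies in that of $\Omega$, so $T_0\preceq W(\sigma^2I+L\Omega^+)$. Each nonzero eigenvalue of the right-hand side is at most
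$$\frac{t\eta\omega_k}{1+\eta\omega_k}\left(\sigma^2+\frac L{\omega_k}\right)=t\sigma^2.$$
By (6) and regularity, the weights $t_l/\sigma^2$ satisfy the conditions of Lemma 4 along every sequence in $\mathcal C\times\mathcal A$. Choosing a nearly worst member for each $p$ shows that $\max_{l>r_0}q_l$ is uniformly bounded. The result follows from (6) and Proposition 2(ii). ∎

## Appendix C

**Lemma 1.** *For the smoother (3) and $h\in\mathcal V$, we have $[h]^\top W[h]\le\alpha\|h^{(m)}\|^2$. If $\alpha=o(p)$ and $h,\tilde h\in\mathcal V$ are fixed, then*
$$\alpha^{-1}[h]^\top W[\tilde h]\to\langle h^{(m)},\tilde h^{(m)}\rangle,\qquad\alpha^{-1}\|W[h]\|^2\to0.$$

*Proof.* Let $h_p$ attain the minimum in (3) for $y=[h]$. Then $[h-h_p]=W[h]$. Since $h$ is itself a candidate,
$$\alpha^{-1}[h]^\top W[h]=\alpha^{-1}\|W[h]\|^2+\|h_p^{(m)}\|^2\le\|h^{(m)}\|^2.\tag{12}$$
Thus $\|[h-h_p]\|^2/p\to0$.

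The Taylor remainder of $h_p$ of order $m$ at zero is uniformly bounded, by (12). Its Taylor polynomial therefore has bounded mean square on the grid, and hence bounded coefficients. So $h_p$ is bounded in $\mathcal H^m$.

Every weakly convergent subsequence converges uniformly, and its limit must be $h$. Weak lower semicontinuity gives $\liminf\|h_p^{(m)}\|\ge\|h^{(m)}\|$. Both limits now follow from (12) and polarization. ∎

In the remaining lemmas, Assumption 3 holds and $H=\sum_{l\le p}t_lg_lg_l^\top$. The $g_l$ are independent $\mathcal N(0,I_n)$ vectors, and the weights $t_l\ge0$ are nonrandom, with at least $r+2$ of them positive. For $j\le r$, let $\Lambda_j$ be the sum of the $j$ largest eigenvalues of $H$. Let $P_j$ be the corresponding projection, which is almost surely unique. Put $q_l^{(j)}=\mathbb E(g_l^\top P_jg_l)$ and $q_l=q_l^{(r)}$.

Let $G_1$ be the matrix with rows $g_l^\top$, $l>r_0$. We use the standard Gaussian bound $\mathbb E\|G_1\|_{\rm op}^4\le Cn^2$.

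**Lemma 2.** *(i) As a function of $t_l$, $\mathbb E\Lambda_j$ is convex with subgradient $q_l^{(j)}$. In particular, $q_l^{(j)}$ is nondecreasing in $t_l$.*

*(ii) If $\min_{l\le r_0}t_l\ge D\max_{l>r_0}t_l$, then $q_l^{(r_0)}\le C(1+n/D)$ for all $l>r_0$.*

*Proof.* By Ky Fan's maximum principle, replacing $t_l$ by $u$ gives a value of $\Lambda_j$ of at least $\Lambda_j+(u-t_l)g_l^\top P_jg_l$. Taking expectations proves (i).

Part (ii) is trivial if $r_0=0$. Otherwise, let $G_0$ have rows $g_l^\top$, $l\le r_0$, and let $P_*$ project onto its row space. With $\bar t=\max_{l>r_0}t_l$,
$$D\bar t\,\|G_0(I-P_{r_0})\|_{\rm op}^2\le\lambda_{r_0+1}(H)\le\bar t\,\|G_1\|_{\rm op}^2.$$
The two projections have equal rank, so
$$\|P_{r_0}(I-P_*)\|_{\rm op}^2=\|P_*(I-P_{r_0})\|_{\rm op}^2\le\operatorname{tr}\{(G_0G_0^\top)^{-1}\}\|G_1\|_{\rm op}^2/D.$$
For $l>r_0$, it follows that
$$\|P_{r_0}g_l\|^2\le2\|P_*g_l\|^2+2\operatorname{tr}\{(G_0G_0^\top)^{-1}\}\|G_1\|_{\rm op}^4/D.$$
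Now take expectations. The matrices $G_0$ and $G_1$ are independent, $\mathbb E\|P_*g_l\|^2=r_0$, and the inverse Wishart trace has mean $r_0/(n-r_0-1)$. ∎

For $s\ge0$, define
$$z(u)=\begin{cases}s\tau^2,&0\le u\le s\tau,\\u+\rho su/(u-s),&u>s\tau.\end{cases}$$
This function is jointly continuous in $(u,s)$. For $u>0$, it is nondecreasing and continuously differentiable in $u$.

We use the following form of Theorems 1.1–1.3 of Baik & Silverstein (2006). If $M$ weights equal fixed numbers $\theta_1\ge\dots\ge\theta_M\ge s$ and the others equal $s$, then
$$\lambda_j(H)/n\to z(\theta_j)\quad\text{in probability},\qquad j\le M.\tag{13}$$
For indices after the first with $\theta_j\le s\tau$, the lower bound in (13) comes from the Marchenko–Pastur law. For $s=0$, (13) is the law of large numbers.

**Lemma 3.** *Suppose that $t_l\to\infty$ for $l\le r_0$. Suppose that the $j$th largest of the other weights tends to $\theta_j<\infty$ for each fixed $j$, that $\theta_j\to s$ as $j\to\infty$, and that the empirical distribution of the weights tends to the point mass at $s$.*

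*(i) For each fixed $j$, $\lambda_{r_0+j}(H)/n\to z(\theta_j)$ in $L^1$.*

*(ii) Let $d\ge1$. Add a term $ugg^\top$ to $H$, with an independent $g\sim\mathcal N(0,I_n)$, and let $q(u)=\mathbb E(g^\top P_rg)$ for the enlarged matrix. If $u_p\to u>0$ and the function $\{z(\cdot)-z(\theta_d)\}_+$ is differentiable at $u$, then $q(u_p)/n$ converges to that derivative.*

*Proof.* The eigenvalues of $H$ are nondecreasing in each weight.

For the upper bound in (i), use $\lambda_{r_0+j}(H)\le\lambda_j(\sum_{l>r_0}t_lg_lg_l^\top)$. Raise the $M\ge j$ largest remaining weights to $\theta_i+\varepsilon$, and the rest to $\theta_M+\varepsilon$. Apply (13), and let $\varepsilon\downarrow0$ and $M\to\infty$.

For the lower bound, reduce the first $r_0$ weights to $\theta_1$ and the next $j$ largest to $(\theta_i-\varepsilon)_+$. Reduce the rest to $(s-\varepsilon)_+$, deleting the $o(p)$ terms whose weights are smaller. Apply (13), and let $\varepsilon\downarrow0$. The bound $\lambda_{r_0+1}(H)\le C\|G_1\|_{\rm op}^2$ gives uniform integrability.

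For (ii), write $\Lambda_j(u)$ for the eigenvalue sum of the enlarged matrix. For fixed $u$, Lemma 2 gives
$$0\le\mathbb E\{\Lambda_{r_0}(u)-\Lambda_{r_0}(0)\}\le u\,\mathbb E(g^\top P_{r_0}g)=o(n).$$
Applying (i) to the next $d$ eigenvalues, with and without the new term, yields
$$n^{-1}\mathbb E\{\Lambda_r(u)-\Lambda_r(0)\}\to\{z(u)-z(\theta_d)\}_+.$$
The left-hand side is convex with subgradient $q(u)/n$. Subgradients of pointwise convergent convex functions, evaluated at $u_p\to u$, converge to the derivative of the limit whenever it exists. ∎

The last lemma treats weights below the threshold. Related delocalization bounds are known from local laws (Bloemendal et al. 2016; Knowles & Yin 2017). We need a bound in expectation that allows both diverging weights and an unbounded number of weights different from one. Integration by parts over rotations gives a direct proof.

**Lemma 4.** *Fix $1<t<\tau$. Suppose that $t_l\ge cp$ for $l\le r_0$, that $t_l\le t$ for $l>r_0$, and that $\sum_{l>r_0}(t_l-1)_+\le C$. If the empirical distribution of the weights tends to the point mass at one, then $\max_{l>r_0}q_l=O(1)$.*

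*Proof.* Fix $l>r_0$. All bounds below are uniform in $l$. By Lemma 2(i), we may raise $t_l$ to $t$. We also delete the terms with zero weight. Lemma 2(ii) gives $q_l^{(r_0)}=O(1)$, so we may assume that $d\ge1$.

Let $\Sigma$ have entries $\Sigma_{ij}=\sqrt{t_it_j}\,g_i^\top g_j$. It has the same nonzero eigenvalues as $H$. Let $\Psi$ project onto its eigenvectors numbered $r_0+1,\dots,r$, and put $\gamma_i=\mathbb E\Psi_{ii}$. Then $\sum_i\gamma_i=d$. The singular value decomposition gives
$$t\,g_l^\top(P_r-P_{r_0})g_l=(\Psi\Sigma)_{ll}\le\lambda_{r_0+1}(H)\Psi_{ll}.\tag{14}$$

*Step 1: an identity.* For $i\ne l$,
$$\gamma_l-\gamma_i=\left(\frac1{t_i}-\frac1t\right)\mathbb E(\Psi_{li}\Sigma_{li}).\tag{15}$$
To see this, let $R$ be the rotation of coordinates $l,i$ with $R_{il}=-R_{li}=\sin\phi$. The matrix $R\Psi R^\top$ has the law that $\Psi$ would have if the population covariance $\operatorname{diag}(t_j)$ were replaced by $R\operatorname{diag}(t_j)R^\top$.

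Differentiate the two resulting expressions for $\mathbb E(R\Psi R^\top)_{li}$ at $\phi=0$. The derivative of the entry is $\Psi_{ll}-\Psi_{ii}$. The derivative of the Gaussian log density is $(1/t_i-1/t)\Sigma_{li}$. Differentiation under the integral is valid because $\Psi$ is bounded. This proves (15).

*Step 2: a lower bound.* Consider
$$\Theta=\sum_{i\ne l}\mathbb E(\Psi_{li}\Sigma_{li})=\mathbb E\{(\Psi\Sigma)_{ll}-\Psi_{ll}\Sigma_{ll}\}.$$
We split the indices $i\ne l$ into three groups.

- The indices $i\le r_0$ contribute $O(1)$, by (15).
- For $t_i\le(1+t)/2$, the coefficients $tt_i/(t-t_i)$ are positive and bounded, and their sum is $p\{t/(t-1)+o(1)\}$. By (15), these indices contribute at least $p\{t/(t-1)+o(1)\}\gamma_l-C$.
- The remaining indices are bounded in number. For each, $\mathbb E\Sigma_{li}^2\le t^2n$ and $\Psi_{li}^2\le\Psi_{ll}$. By the Cauchy–Schwarz inequality, they contribute at least $-C\sqrt{n\gamma_l}$.

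Therefore
$$\Theta\ge n\gamma_l\left\{\frac{\rho t}{t-1}+o(1)\right\}-C-C\sqrt{n\gamma_l}.\tag{16}$$

*Step 3: an upper bound.* For small $\varepsilon>0$, at most $C/\varepsilon$ weights with $i>r_0$ exceed $1+\varepsilon$. Thus $\lambda_{r_0+1}(H)$ is bounded by the largest eigenvalue of a matrix with a fixed number of weights $t$ and all other weights $1+\varepsilon$. By (13), that eigenvalue divided by $n$ tends to $(1+\varepsilon)\tau^2$. Its square root is a $\sqrt t$-Lipschitz function of the Gaussian entries.

Gaussian concentration and a chi-squared tail bound now show that, for each $\delta>0$,
$$\lambda_{r_0+1}(H)\le n(\tau^2+\delta),\qquad\Sigma_{ll}\ge n(t-\delta)$$
outside an event of probability $O(e^{-cn})$. Since $\mathbb E\lambda_{r_0+1}(H)^2=O(n^2)$, the exceptional event contributes $o(1)$ to the expectation of (14). Hence
$$\Theta\le n\gamma_l(\tau^2-t+2\delta)+o(1),\qquad t\{q_l-q_l^{(r_0)}\}\le n\gamma_l(\tau^2+\delta)+o(1).\tag{17}$$

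Finally,
$$t+\frac{\rho t}{t-1}-\tau^2=\frac{(\tau-t)^2}{t-1}>0.$$
For small $\delta$, (16) and the first bound in (17) give $cn\gamma_l\le C+C\sqrt{n\gamma_l}$. Thus $n\gamma_l=O(1)$, and the second bound in (17) gives $q_l=O(1)$. ∎
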